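# Zero Optimality Gap under Byzantine Attacks: A Midpoint Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo, Fan, Hu, Zhang, and Gong bounded the optimality gap of federated learning with several local updates and geometric median aggregation, when fewer than half of the users are Byzantine. We give a short, self-contained proof of their theorem in its general form. The median is compared with the point halfway between itself and the optimum. Adding one elementary inequality per user then bounds its squared error directly, with no external robustness lemma and no passage from first to second moments. The argument also lowers the per-round factor $C_\beta^2$ to $C_\beta=(2-2\beta)/(1-2\beta)$, where $\beta$ is the fraction of attackers. An example attains the resulting bound in every round.

## I. Introduction

In federated learning (FL), users train a common model on private data and an aggregation center merges their results. A Byzantine user may upload any vector, so a single attacker can ruin an average. The geometric median is a standard remedy. Zuo *et al.* [1] combine it with several local stochastic gradient descent (SGD) steps per round. Their main theorem bounds the optimality gap and gives linear convergence to zero when the local steps contract enough.

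The only part of this theorem that goes beyond ordinary SGD is a bound on the squared error of the median in terms of the squared errors of the honest users. Earlier work offers two routes to it. The first, taken in [1], invokes Minsker's Lemma 2.1 [2]. That lemma counts the inputs lying far from a reference point, so a further argument is needed to obtain a mean-square bound. The second route, the simplest we know of, compares the median with the reference point through the triangle inequality, in the tradition of the breakdown analysis in [3]. This gives a first-moment bound, which is then squared and converted by the Cauchy–Schwarz inequality across users. Bounds of this type underlie the analyses in [4]–[6], and the argument is still used in 2026 [7, App. C.2].

Both routes estimate an intermediate quantity, a count or a first moment, whereas SGD supplies second moments. This note removes the intermediate stage. Its contributions are the following:

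- Firstly, we bound the squared error of the median directly by testing its optimality at a midpoint. Minsker [2] differentiates the median's objective toward the reference point. Our test is a finite step in that direction, with the length chosen so that the cross terms cancel.
- Secondly, we deduce both theorems of [1] from one recursion, under the same assumptions and with $C_\beta$ in place of $C_\beta^2$. The SGD estimate in this recursion is the standard one, also used in [1].
- Finally, we show by an exact example that the new constant cannot be lowered.

## II. System Model

We use the model of [1]. The users form the set $\mathcal M=\{1,\dots,M\}$. A fixed subset $\mathcal B$ of size $B<M/2$ is Byzantine, and $\mathcal H=\mathcal M\setminus\mathcal B$ is honest. Put

$$
\beta=\frac BM,\qquad C_\beta=\frac{2-2\beta}{1-2\beta}=\frac{2(M-B)}{M-2B}\ge 2 .
$$

Let $F:\mathbb R^p\to\mathbb R$ be the global loss, and let $F_m(w;\xi)$ be the loss of user $m$ on a random mini-batch $\xi$. All norms are Euclidean.

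**Problem 1.** Find $w^*=\arg\min_w F(w)$.

The following assumptions hold for all $v,w\in\mathbb R^p$ and $m\in\mathcal H$, with $L,\mu>0$ and $\delta\ge0$.

*Assumption 1 (Smoothness).* $F(v)-F(w)\le\nabla F(w)^T(v-w)+\frac L2\|v-w\|^2$.

*Assumption 2 (Strong Convexity).* $(\nabla F(v)-\nabla F(w))^T(v-w)\ge\mu\|v-w\|^2$.

*Assumption 3 (Unbiased Gradient).* $\mathbb E\,\nabla F_m(w;\xi)=\nabla F(w)$.

*Assumption 4 (Bounded Variance).* $\mathbb E\|\nabla F_m(w;\xi)-\nabla F(w)\|^2\le\delta^2\|\nabla F(w)\|^2$.

Assumption 4 is a growth condition of the kind under which plain SGD is known to converge linearly [8].

## III. Aggregation Method and Convergence Analysis

### A. Aggregation Method

Fix an initial point $w^1$, numbers of local steps $K^t$, and learning rates $\eta_m^{t,k}\ge0$. Round $t$ of the method in [1] has two steps.

- **Step 1 (Local Update).** Each honest user starts from $w_m^{t,0}=w^t$ and computes
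$$
w_m^{t,k}=w_m^{t,k-1}-\eta_m^{t,k}\,\nabla F_m(w_m^{t,k-1};\xi_m^{t,k}),\qquad k=1,\dots,K^t .
$$
It uploads $z_m^t=w_m^{t,K^t}$. Each Byzantine user uploads an arbitrary vector $z_m^t$.

- **Step 2 (Aggregation and Broadcasting).** The center broadcasts any geometric median
$$
w^{t+1}\in\arg\min_z\sum_{m\in\mathcal M}\|z-z_m^t\| .
$$

As usual, each mini-batch is drawn afresh, independently of the iterate at which it is used. The attackers may collude and may see the whole history, including the honest uploads of the current round.

### B. Convergence Analysis

Write

$$
\gamma(\eta)=1-2\eta\mu+\eta^2L^2(1+\delta^2),\qquad \gamma_m^{t,k}=\gamma(\eta_m^{t,k}).
$$

We begin with uniform parameters.

**Theorem 1.** *Under Assumptions 1–4, if $K^t=K$ and $\eta_m^{t,k}=\eta$ throughout, then*

$$
\mathbb E\{F(w^{t+1})-F(w^*)\}\le\frac L2\,\bigl(C_\beta\,\gamma(\eta)^K\bigr)^t\,\|w^1-w^*\|^2. \tag{1}
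$$

*Proof.* Translate coordinates so that $w^*=0$. Then $\nabla F(0)=0$, and for every $w$,

$$
\frac{\|\nabla F(w)\|^2}{2L}\le F(w)-F(0)\le\frac L2\|w\|^2. \tag{2}
$$

The left inequality is Assumption 1 with $v=w-\nabla F(w)/L$, together with $F(v)\ge F(0)$. The right one is Assumption 1 based at $0$. We now prove one estimate for each step of the method.

**Lemma 1.** *Every geometric median $z$ of $z_1,\dots,z_M\in\mathbb R^p$ satisfies*

$$
\|z\|^2\le\frac{2}{M-2B}\sum_{m\in\mathcal H}\|z_m\|^2=\frac{C_\beta}{M-B}\sum_{m\in\mathcal H}\|z_m\|^2. \tag{3}
$$

*Proof of Lemma 1.* Let $y=z/2$ and $\rho=\|y\|$. For any vector $a$,

$$
\begin{aligned}
2\rho\|y-a\|\le\rho^2+\|y-a\|^2&=\|a\|^2-2\rho^2+2y^T(z-a)\\
&\le\|a\|^2-2\rho^2+2\rho\|z-a\|.
\end{aligned} \tag{4}
$$

Use (4) with $a=z_m$ for the honest users, and $\|y-z_m\|\le\rho+\|z-z_m\|$ for the others. Since $z$ minimizes the sum of distances,

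$$
0\le2\rho\sum_{m\in\mathcal M}\bigl(\|y-z_m\|-\|z-z_m\|\bigr)\le\sum_{m\in\mathcal H}\|z_m\|^2-2\rho^2(M-B)+2\rho^2B .
$$

As $4\rho^2=\|z\|^2$, this is (3). $\square$

**Lemma 2.** *For fixed $w$, $\eta\ge0$, and $m\in\mathcal H$, the vector $g=\nabla F_m(w;\xi)$ satisfies $\mathbb E\|w-\eta g\|^2\le\gamma(\eta)\|w\|^2$. In particular, $\gamma(\eta)\ge0$.*

*Proof of Lemma 2.* By Assumptions 3 and 4 and by (2),

$$
\mathbb E\|g\|^2=\|\nabla F(w)\|^2+\mathbb E\|g-\nabla F(w)\|^2\le(1+\delta^2)L^2\|w\|^2 .
$$

By Assumptions 2 and 3, $\mathbb E\,w^Tg\ge\mu\|w\|^2$. Substitute both into the expectation of $\|w\|^2-2\eta w^Tg+\eta^2\|g\|^2$. $\square$

Apply Lemma 1 to each realization of the uploads. Then apply Lemma 2 to each local step, conditionally on the iterate from which that step starts. This gives

$$
\mathbb E\|w^{t+1}\|^2\le q_t\,\mathbb E\|w^t\|^2,\qquad q_t\triangleq\frac{C_\beta}{M-B}\sum_{m\in\mathcal H}\prod_{k=1}^{K^t}\gamma_m^{t,k}. \tag{5}
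$$

With uniform parameters, $q_t=C_\beta\gamma(\eta)^K$. Iterating (5) and using the right inequality of (2) proves (1). $\blacksquare$

**Remark 1.** **1)** Since $C_\beta\le C_\beta^2$, the bound (1) implies Theorem 1 of [1]. If $\gamma=\gamma(\eta)\in(0,1)$, the gap vanishes linearly as soon as $K>-\ln C_\beta/\ln\gamma$. This is half the threshold given in [1].

**2)** The shortest earlier argument tests the median at $0$ and obtains $(M-2B)\|z\|\le2\sum_{m\in\mathcal H}\|z_m\|$. It then needs a second stage, in which the sum is squared and the users are decoupled by Cauchy–Schwarz. That stage is where $C_\beta$ gets squared. Testing at $z/2$ eliminates it, at the price of one use of $2st\le s^2+t^2$ in (4). The earlier argument is itself only a few lines long, so our gain over it is one of structure and sharpness rather than length.

Arbitrary parameters require no further estimate.

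**Theorem 2.** *Under Assumptions 1–4, for any $K^t$ and $\eta_m^{t,k}\ge0$,*

$$
\mathbb E\{F(w^{t+1})-F(w^*)\}\le\frac L2\,\|w^1-w^*\|^2\prod_{i=1}^t\left(\frac{C_\beta}{M-B}\sum_{m\in\mathcal H}\prod_{k=1}^{K^i}\gamma_m^{i,k}\right). \tag{6}
$$

*Proof.* Uniformity was not used in deriving (5). Hence $\mathbb E\|w^{t+1}-w^*\|^2\le q_1\cdots q_t\|w^1-w^*\|^2$, and the right inequality of (2) gives (6). $\blacksquare$

**Remark 2.** **1)** Replacing $C_\beta$ by the larger $C_\beta^2$ in (6) gives Theorem 2 of [1]. The statement there prints $\gamma_m^{t,k}$ inside the product over $i$, but the last line of its proof has the intended $\gamma_m^{i,k}$. The gap vanishes linearly whenever $\sup_i q_i<1$.

**2)** Lemma 1 has a by-product. Let $\bar z$ be the mean of the honest inputs, and let $\sigma^2$ be their mean squared distance from $\bar z$. With the origin moved to any point $x$, (3) reads

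$$
\|z-x\|^2\le C_\beta\bigl(\sigma^2+\|\bar z-x\|^2\bigr).
$$

The choice $x=\bar z-(z-\bar z)/(C_\beta-1)$ yields

$$
\|z-\bar z\|^2\le(C_\beta-1)\,\sigma^2=\frac{M}{M-2B}\,\sigma^2. \tag{7}
$$

For $B=0$ this is the classical mean–median inequality of Hotelling and Solomons [9], whose one-line proof by Mallows [10] also works in $\mathbb R^p$. For general $B$ it bounds the robustness coefficient of the geometric median, whose value is asked for in [11]. The example below attains (7) when $M$ is even and ties are broken in the worst way.

## IV. Numerical Results

The values in this section come from closed formulas, not from simulation.

We first show that (6) can be an equality. Let $M$ be even, $B<M/2$, $p=1$, and $w^1\ne0$, and let every sample have loss $w^2/2$. Then $L=\mu=1$, $\delta=0$, and $\gamma(\eta)=(1-\eta)^2$. Take $K^t=1$ and divide the users as follows:

- $M/2$ honest users have learning rate $1$ and upload $0$.
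- The other $M/2-B$ honest users have learning rate $1/2$ and upload $w^t/2$.
- The $B$ attackers upload $w^t/2$.

Half of the inputs lie at each of two points, so the center may return $w^{t+1}=w^t/2$. Moreover,

$$
q_t=\frac{2}{M-2B}\Bigl(\frac M2-B\Bigr)\frac14=\frac14 .
$$

Both sides of (6) therefore equal $4^{-t}(w^1)^2/2$ for every $t$. At $\beta=0.4$, the bound of [1] for the same run grows like $(3/2)^t$.

In this example a fraction $\theta=(M/2-B)/(M-B)$ of the honest users lies at the median. Thus $\|z-\bar z\|^2/\sigma^2=(1-\theta)/\theta=M/(M-2B)$, which is equality in (7).

Next, the table gives the least $K$ for which each uniform bound certifies linear convergence when $\gamma=0.9$.

| $\beta$ | $C_\beta$ | Least $K$ from [1] | Least $K$ from (1) |
|---|---|---|---|
| $0$ | $2$ | 14 | 7 |
| $0.2$ | $8/3$ | 19 | 10 |
| $0.4$ | $6$ | 35 | 18 |

## V. Conclusion

The convergence theorem of [1] follows from one midpoint comparison and the usual expansion of an SGD step. The proof invokes no outside result, covers arbitrary learning rates and numbers of local steps, and gives the sharp per-round constant $C_\beta$.
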